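# A Short Proof of the Graph Criteria for Controllability and Accessibility of Bilinear Systems with Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives one short proof of the four theorems of Wang, Li, Li, Petersen and Shi on bilinear systems with drift over $\mathrm{SO}(n)$, $\mathrm{SL}(n)$ and $\mathrm{GL}^+(n)$, in which the controlled terms are standard basis matrices. Assume that every component of the controlled graph is strongly connected with at least two nodes, and that one component has a third node or a self-loop. Then accessibility is equivalent to strong connectivity of the union of the drift and controlled graphs, together with a trace condition on $\mathrm{GL}^+(n)$. On $\mathrm{SO}(n)$ it is also equivalent to controllability. Beyond the classical Lie algebra rank condition, the proof consists of one triple bracket and one reachability argument. It also weakens the original hypothesis for $\mathrm{SO}(n)$, which required three nodes in every component.

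## 1 Introduction

A bilinear system on a Lie group is accessible exactly when its drift and controlled terms generate the Lie algebra of the group. This rank condition goes back to Brockett [3] and to Jurdjevic and Sussmann [4]. When all the terms are standard basis matrices, a bracket concatenates two edges of a graph, and the rank condition becomes a question of connectivity. Results of this kind appear in [5, 6, 7].

A general drift $A=(a_{ij})$ is harder to handle, because it supplies only one linear combination of its edges. Wang, Li, Li, Petersen and Shi [1, Theorems 2–5] proved that connectivity still decides the question, under conditions on the components of the controlled graph. They later gave structural versions in [2]. The proofs in [1] first discard part of the drift. They then follow the support of successive brackets through a graph operation, the circumjacent closure, and choose each bracket by cases on node degrees. The orthogonal case ends with an induction on the number of components. The linear case propagates along a cycle of components, and self-loops need a further argument.

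In this paper, we replace these steps by one calculation. Let $E_{ij}$ denote the matrix units. For distinct nodes $q,p,i,j,r$ and every matrix $A$,

$$
[E_{qp},[E_{pi},[A,E_{jr}]]]=a_{ij}E_{qr}.
$$

Thus, along the path $q,p,i,j,r$, the whole drift acts as the single term $a_{ij}E_{ij}$, and its other entries never need to be tracked. The same calculation covers self-loops and, with one more bracket, skew-symmetric matrices. We apply it to a drift arc leaving the set of nodes already reached from one large component. That component supplies $q$ and $p$, and the component of $j$ supplies $r$. This explains why one component needs three nodes while the others need only two.

Several ingredients are not new. The concatenation rule, Lemma 1 below, is standard [1, 5, 7]. The plan of isolating one basis matrix from the drift is that of [1], and brackets of the above shape occur in some branches of the case analysis there. Extracting elementary matrices by commutators, and recording the positions obtained, is also the method of Borevich and Vavilov [8] for groups containing block-diagonal subgroups. What we add is the use of one closed formula, valid whatever the support of $A$, and a reachability argument that makes it suffice for all three groups.

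Another known way to separate the entries of a drift uses the weights of diagonal matrices; see Gauthier and Bornard [9] and, recently, [10]. The closest result of this type that we know is due to Gvozdevsky [11, Lemma 3], who decomposes Lie algebras containing a sufficiently large subsystem subalgebra into weight components. For the present problem, that route still has to separate the weights that coincide between two-node components. It also does not directly cover general orthogonal blocks. The proof below needs no weight decomposition.

Section 2 recalls the rank condition and the graph terminology. Sections 3, 4 and 5 state the results for the three groups and illustrate them. Section 6 concludes, and the Appendix contains the complete proof.

## 2 Preliminaries

### 2.1 Bilinear Control Systems on Lie Groups

Let $\mathbf G$ be a connected matrix Lie group with Lie algebra $\mathfrak g$ and bracket $[P,Q]=PQ-QP$. Given a drift $A\in\mathfrak g$ and controlled terms $H_1,\dots,H_m\in\mathfrak g$, consider

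$$
\dot X(t)=\Big(A+\sum_{k=1}^m u_k(t)H_k\Big)X(t),\qquad X(0)=I, \tag{1}
$$

with piecewise constant real inputs $u_k$. We write $\mathfrak l$ for the Lie algebra generated by $A,H_1,\dots,H_m$.

**Definition 1.** Consider the set of states that (1) can attain at nonnegative times. The system is *accessible* if this set has nonempty interior in $\mathbf G$, and *controllable* if it is all of $\mathbf G$.

The following is the only result that we use without proof.

**Theorem 1** (see [3, 4]). *Accessibility of (1) is equivalent to $\mathfrak l=\mathfrak g$. When $\mathbf G$ is compact, so is controllability.*

### 2.2 Graph Theory

All graphs have node set $V=\{1,\dots,n\}$. A digraph may have self-loops. A node $y$ is *reachable* from $x$ if a directed path, possibly of length zero, leads from $x$ to $y$. A digraph is *strongly connected* if every node is reachable from every other. Equivalently, every nonempty proper subset of $V$ has an arc leaving it.

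By a *component* we mean a weakly connected component, that is, a connected component after directions are forgotten. An undirected edge is regarded as a pair of opposite arcs, so for undirected graphs connectivity and strong connectivity agree. The union of two graphs has the arcs of both.

## 3 Controllability over $\mathrm{SO}(n)$

The group $\mathrm{SO}(n)$ is compact and connected. Its Lie algebra $\mathfrak{so}(n)$ is spanned by the matrices $B_{ij}=E_{ij}-E_{ji}$ with $i\ne j$. For $A\in\mathfrak{so}(n)$, consider

$$
\dot X=\Big(A+\sum_{k=1}^m u_kB_{i_kj_k}\Big)X,\qquad X(0)=I, \tag{2}
$$

where $i_k\neq j_k$ for all $k$.

**Definition 2** ([1]). For system (2), the *drift graph* $\mathcal G_{\rm drift}$ has an edge $\{i,j\}$ whenever $a_{ij}\neq0$. The *controlled graph* $\mathcal G_{\rm contr}$ has the edges $\{i_k,j_k\}$, $1\le k\le m$.

### 3.1 Main Result

**Theorem 2.** *Assume that $\mathcal G_{\rm contr}$ has no isolated node and has a component with at least three nodes. Then controllability of (2) on $\mathrm{SO}(n)$ is equivalent to connectivity of $\mathcal G_{\rm drift}\cup\mathcal G_{\rm contr}$.*

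This contains [1, Theorem 2], where every component must have at least three nodes. That stronger requirement also appears in [2, Theorem 1].

### 3.2 Examples

**Example 1.** On $\mathrm{SO}(5)$, take the controlled terms $B_{12},B_{23},B_{45}$ and any drift with $a_{34}\ne0$. One component has only two nodes, so [1, Theorem 2] does not apply. We have

$$
M=[B_{12},[B_{23},[A,B_{45}]]]=a_{34}B_{15}-a_{35}B_{14},\qquad [B_{45},M]=a_{35}B_{15}+a_{34}B_{14}.
$$

These two matrices are linearly independent, so $B_{15}\in\mathfrak l$. The edge $\{1,5\}$ joins the two components, and the system is controllable.

**Example 2.** Neither assumption of Theorem 2 can be dropped. In both systems below the union graph is connected, but $\mathfrak l\neq\mathfrak{so}(n)$.

(i) On $\mathrm{SO}(4)$, take the controlled terms $B_{12},B_{34}$ and $A=B_{13}+B_{24}$. All three commute with $B_{12}+B_{34}$, whereas $B_{13}$ does not.

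(ii) On $\mathrm{SO}(5)$, take the controlled terms $B_{12},B_{23}$ and $A=B_{34}+B_{35}$. All three annihilate the vector $e_4-e_5$, whereas $B_{45}$ does not.

## 4 Accessibility over $\mathrm{SL}(n)$

The Lie algebra $\mathfrak{sl}(n)$ of real traceless matrices is spanned by the matrices $E_{ij}$ and $C_{ij}=[E_{ij},E_{ji}]=E_{ii}-E_{jj}$ with $i\neq j$. For $A\in\mathfrak{sl}(n)$, consider

$$
\dot X=\Big(A+\sum_{k=1}^{m_1}u_kE_{i_kj_k}+\sum_{k=m_1+1}^{m_2}u_kC_{i_kj_k}\Big)X,\qquad X(0)=I, \tag{3}
$$

where $i_k\ne j_k$ for all $k$.

**Definition 3** ([1]). For system (3), the digraph $\mathcal G_{\rm drift}$ has an arc $(i,j)$ whenever $i\neq j$ and $a_{ij}\ne0$. The digraph $\mathcal G_{\rm contr}$ has the arcs $(i_k,j_k)$, $1\le k\le m_1$.

### 4.1 Main Result

**Theorem 3** ([1, Theorem 3]). *Assume that every component of $\mathcal G_{\rm contr}$ is strongly connected and has at least two nodes, and that some component has at least three. Then accessibility of (3) on $\mathrm{SL}(n)$ is equivalent to strong connectivity of $\mathcal G_{\rm drift}\cup\mathcal G_{\rm contr}$.*

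**Remark 1.** In [1, equation (3)] the terms $C_{i_kj_k}$ are printed without inputs. Theorem 3 covers that reading too, since absorbing them into $A$ changes neither digraph.

### 4.2 Example

**Example 3.** On $\mathrm{SL}(5)$, take the controlled terms $E_{12},E_{23},E_{31},E_{45},E_{54}$ and any drift with $a_{34}a_{51}\neq0$. Whatever the other entries of $A$ are,

$$
[E_{12},[E_{23},[A,E_{45}]]]=a_{34}E_{15},\qquad [[[E_{45},A],E_{12}],E_{23}]=a_{51}E_{43}.
$$

The arcs $(1,5)$ and $(4,3)$ join the two components in both directions, and the system is accessible.

## 5 Accessibility over $\mathrm{GL}^+(n)$

The group $\mathrm{GL}^+(n)$ of real matrices with positive determinant is connected. Its Lie algebra $\mathfrak{gl}(n)$ consists of all real $n\times n$ matrices. For $A\in\mathfrak{gl}(n)$, consider

$$
\dot X=\Big(A+\sum_{k=1}^{m}u_kE_{i_kj_k}\Big)X,\qquad X(0)=I, \tag{4}
$$

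where now $i_k=j_k$ is allowed.

**Definition 4** ([1]). For system (4), the digraph $\mathcal G_{\rm drift}$ has an arc $(i,j)$ whenever $a_{ij}\ne0$. The digraph $\mathcal G_{\rm contr}$ has the arcs $(i_k,j_k)$, $1\le k\le m$. Both may have self-loops.

### 5.1 Main Result

**Theorem 4** ([1, Theorems 4 and 5]). *Assume that every component of $\mathcal G_{\rm contr}$ is strongly connected and has at least two nodes, and that some component has at least three nodes or has a self-loop. Then (4) is accessible on $\mathrm{GL}^+(n)$ exactly when both of the following hold:*

*(i) $\mathcal G_{\rm drift}\cup\mathcal G_{\rm contr}$ is strongly connected;*

*(ii) $\operatorname{tr}A\ne0$, or $\mathcal G_{\rm contr}$ has a self-loop.*

The three-node alternative in the assumption gives [1, Theorem 4], and the self-loop alternative gives [1, Theorem 5].

### 5.2 Example

**Example 4.** On $\mathrm{GL}^+(4)$, take the controlled terms $E_{11},E_{12},E_{21},E_{34},E_{43}$ and any drift with $a_{23}a_{41}\neq0$. Two brackets give

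$$
[E_{12},[A,E_{34}]]=a_{23}E_{14}+a_{41}E_{32}.
$$

No component has a third node with which to separate these terms, but bracketing with $E_{11}$ keeps only the first. Hence $E_{14},E_{32}\in\mathfrak l$, and the system is accessible. Without $E_{11}$ the separation can fail, as [1, Example 4] shows.

## 6 Conclusions

Under the stated assumptions on components, the graph criteria of [1] follow from one fact. A drift arc can be traversed if two suitable available arcs precede it and one follows it. A single component with three nodes, or with two nodes and a self-loop, provides the preceding arcs at every node it reaches. For this reason the orthogonal and special linear cases need only the same component sizes.

## Appendix

We prove Theorems 2, 3 and 4 together. Put $F_{xy}=B_{xy}$ for system (2), the *orthogonal case*, and $F_{xy}=E_{xy}$ for systems (3) and (4), the *linear case*. Define a digraph $\Gamma$ on $V$ by

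$$
x\to y\quad\Longleftrightarrow\quad F_{xy}\text{ is a nonzero element of }\mathfrak l .
$$

It contains $\mathcal G_{\rm contr}$. In the orthogonal case it has no self-loops, since $B_{xx}=0$.

### A. Two Lemmas

**Lemma 1.** *If $y\ne x$ and $y$ is reachable from $x$ in $\Gamma$, then $x\to y$.*

*Proof.* For distinct $x,z,y$ we have $[F_{xz},F_{zy}]=F_{xy}$. Apply this repeatedly along a path with distinct nodes. ∎

**Lemma 2.** *Let $q\to p\to i$ and $j\to r$, where $q\ne i$ and $\{q,p,i\}\cap\{j,r\}=\emptyset$. If $a_{ij}\ne0$, then $q\to r$.*

*Proof.* Put $Q=F_{qp}$, $P=F_{pi}$ and $R=F_{jr}$. The index sets are disjoint, so $PR=RP=QR=RQ=0$. Hence $[P,[A,R]]=PAR+RAP$, and $\mathfrak l$ contains

$$
M=[Q,[P,[A,R]]]=QPAR-RAPQ .
$$

In the linear case $QP=E_{qi}$, and $PQ=0$ because $q\neq i$. Thus $M=a_{ij}E_{qr}$.

In the orthogonal case the five nodes are distinct, and again $QP=E_{qi}$. Hence $QPAR=a_{ij}E_{qr}-a_{ir}E_{qj}$. Its transpose is $RAPQ$, because all four factors are skew-symmetric. Therefore

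$$
M=a_{ij}B_{qr}-a_{ir}B_{qj},\qquad [R,M]=a_{ir}B_{qr}+a_{ij}B_{qj},
$$

and $a_{ij}M+a_{ir}[R,M]=(a_{ij}^2+a_{ir}^2)B_{qr}$.

In both cases $\mathfrak l$ contains a nonzero multiple of $F_{qr}$. ∎

### B. Proof of Theorems 2, 3 and 4

By Theorem 1, it is enough to decide when $\mathfrak l=\mathfrak g$. In all three theorems, every component of $\mathcal G_{\rm contr}$ is strongly connected with at least two nodes, and some component $K$ has at least three nodes or has a self-loop.

#### B.1 Proof of Sufficiency

Assume that the union graph is strongly connected. Let $S$ be the set of nodes reachable from $K$ in $\Gamma$. Since the components of $\mathcal G_{\rm contr}$ are strongly connected, $S$ is a union of components, and every node of $K$ reaches all of $S$.

Suppose that $S\neq V$. Then the union graph has an arc $(i,j)$ with $i\in S$ and $j\notin S$. This is not a controlled arc, so $a_{ij}\ne0$. The component of $j$ lies outside $S$ and contains an arc $j\to r$. Choose $q,p\in K$ as follows.

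- If $|K|\ge3$, take two distinct nodes of $K\setminus\{i\}$.
- Otherwise, let $p$ be a node with a self-loop, and let $q$ be any node of $K\setminus\{i\}$.

Then $q\ne i$, and $q\to p\to i$ by Lemma 1, with the self-loop covering the possibilities $q=p$ and $p=i$. The nodes $q,p,i$ lie in $S$, and $j,r$ do not. Lemma 2 gives $q\to r$, which contradicts $r\notin S$. Hence $S=V$.

Transposing the drift and the controlled terms gives a system of the same type, with Lie algebra $\mathfrak l^{\mathsf T}$. As $F_{xy}^{\mathsf T}=F_{yx}$, this reverses the arcs of $\mathcal G_{\rm drift}$, $\mathcal G_{\rm contr}$ and $\Gamma$, and it preserves the assumptions. So every node also reaches $K$ in $\Gamma$. Thus $\Gamma$ is strongly connected, and Lemma 1 gives $F_{xy}\in\mathfrak l$ for all $x\neq y$.

These matrices span $\mathfrak{so}(n)$ in the orthogonal case and generate $\mathfrak{sl}(n)$ in the linear case. This proves sufficiency in Theorems 2 and 3. In Theorem 4, condition (ii) says that some generator has nonzero trace. Since $\mathfrak{sl}(n)$ has codimension one in $\mathfrak{gl}(n)$, we get $\mathfrak l=\mathfrak{gl}(n)$.

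#### B.2 Proof of Necessity

If the union graph is not strongly connected, some nonempty proper subset $S\subset V$ has no arc leaving it. Every generator then has zero $(i,j)$ entry for all $i\in S$ and $j\notin S$. This block-triangular form is preserved by linear combinations and products. Hence $\mathfrak l$ omits $F_{ij}$ for such $i,j$, and $\mathfrak l\ne\mathfrak g$.

If condition (ii) of Theorem 4 fails, every generator is traceless, so $\mathfrak l\subseteq\mathfrak{sl}(n)\neq\mathfrak{gl}(n)$. ∎
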